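# Sharp volume bounds for box approximations in multiple objective programming with many criteria

Claude

*Autonomous unpublished manuscript*

**Abstract** Box algorithms approximate the nondominated set of a nonconvex multiple objective program by deleting boxes that are known to be dominated or unattainable. We determine the fraction of the initial box that must remain, in the worst case over all compact outcome sets, when the number $k+1$ of criteria is large. Let $t=\sqrt{2\pi k/\mathrm e}\,m^{-1/k}$, and let $\Psi(x)$ be the standard normal measure of $[-x,x]$. If $m$ boxes of each kind may be deleted, this fraction is $\Psi(t)$. If the deleted boxes must not overlap, it is $\Psi(\mathrm et/2)$. The worst-case hypervolume missed by the best $m$ nondominated points is $\Psi(t/2)$. All three formulas hold up to a factor $1+O(k^{-1/5})$ as $k\to\infty$, uniformly in $m$. Splitting into non-overlapping boxes therefore costs a factor $(\mathrm e/2+o(1))^k$ in the worst-case number of boxes. As an application, we obtain the sharp high-dimensional error of deterministic integration and $L_1$-approximation of monotone functions from function values.

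**Keywords** Multiple objective programming · Nonconvex problems · Box algorithms · Hypervolume · Lower bounds · Monotone functions

## 1 Introduction

When the right-hand sides of the $k$ constraints of an optimization problem are negotiable, it is natural to treat the constraints as further objectives and to approximate the nondominated set of the resulting problem with $k+1$ criteria. Without convexity, such approximations rest on dominance. A Chebyshev problem or an *e*-constraint problem shows that one box in the objective space is dominated and that another is unattainable. The volume left undecided measures the progress made.

Klamroth and Tind (2007, Sect. 4.5) studied this volume for a procedure that repeatedly solves a Chebyshev problem in a largest active box, building on the bicriteria analysis of Hamacher et al. (2007). Their count treats the active boxes as non-overlapping, and each step removes at least a fraction $2^{-k}$ of one of them. This leads to a bound of the form
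$$(km+1)^{\ln(1-2^{-k})/\ln(k+1)}$$
on the relative volume after $m$ iterations. The bound reaches $1/2$ only when $m$ is doubly exponential in $k$. We ask how far it can be improved, both by splitting procedures of this kind and by arbitrary methods that delete boxes.

The closest earlier results concern the integration of monotone functions from $[0,1]^k$ to $[0,1]$, since the optimal value of a constrained program is monotone in its right-hand sides. The case $k=1$ goes back to Kiefer (1957). Papageorgiou (1993) showed that the least worst-case error with $m$ function values lies between constant multiples of $k^{-1}m^{-1/k}$ and $k\,m^{-1/k}$. Hinrichs et al. (2011) proved the lower bound $\frac12(1-2^{-k}m)$. For a fixed accuracy, these results place the number of evaluations between order $2^k$ and $(Ck)^k$. They are the best published deterministic bounds known to us; see Kunsch (2019) for a review and for randomized methods. For the hypervolume of finite representations, Auger et al. (2009) described the asymptotically optimal distribution of points in the bicriteria case.

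We close this gap for large $k$, including the leading constant. Let $\Psi(x)$ be the standard normal measure of $[-x,x]$. In the worst case, reducing the relative volume to $\varepsilon\le 1/2$ requires
$$\left((1+o(1))\,\frac{c\sqrt k}{\Psi^{-1}(\varepsilon)}\right)^{k}\qquad(k\to\infty)$$
boxes, uniformly in $\varepsilon$, and this many *e*-constraint problems suffice. Here $c=\sqrt{2\pi/\mathrm e}$ for arbitrary boxes and $c=\sqrt{\pi\mathrm e/2}$ for non-overlapping boxes. For each $k$, one problem gives both lower bounds for all $m$. Its nondominated set becomes a hyperplane when every criterion is replaced by its standard normal quantile.

Several ingredients are borrowed. Hinrichs et al. (2011) used a half-space in the original coordinates as a hard instance. Combining a change of coordinates with a good lattice is a classical idea in quantization theory, where cubic cells are also known to lose a constant factor (Gray and Neuhoff 1998). Novak (2020) obtained related high-dimensional constants for Lipschitz functions. Our lattice comes from the covering theorem of Ordentlich et al. (2022), and we compare Gaussian mixtures by the second moment method (see Ingster and Suslina 2003).

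Section 2 states the problem and the main theorem. The lower bounds are proved in Sect. 3. Section 4 contains the matching approximations and the application to monotone functions, and Sect. 5 gives some conclusions.

## 2 Problem formulation

Vectors are compared componentwise, $[p,q]=\{z:p\le z\le q\}$ is called a *box*, and $\mathbf 1$ is the vector of ones. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\gamma_d$ and $\varphi_d$ for the standard Gaussian measure and density on $\mathbb R^d$. Put $\Psi=2\Phi-1$ and
$$n=k+1,\qquad s=m^{-1/k},\qquad t=\sqrt{2\pi k/\mathrm e}\;s,$$
$$\theta=k^{-1/5},\qquad L=\lceil 2\ln k\rceil,\qquad \kappa=\mathrm e^{-(L-1)^2/2}.$$
Note that $\kappa$ decreases faster than every power of $k$. All constants in $O(\cdot)$ are absolute. The phrase "$k$ large" means that $k$ exceeds an absolute constant, which in particular does not depend on $m$.

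The function $\Psi$ is concave on $[0,\infty)$ and $\Psi(0)=0$. Hence $\Psi(\lambda x)\ge\lambda\Psi(x)$ for $x\ge0$ and $0\le\lambda\le1$, and the reverse inequality holds for $\lambda\ge 1$. For $k$ large,
$$x\le 2L\,\Psi(x)\quad(0\le x\le L),\qquad \Psi(L/2)\ge 1-1/k. \tag{1}$$
We also use the standard bounds
$$\Pr(|X_1|\ge x)\le \mathrm e^{-x^2/2},\qquad \Pr(\|X\|_2\ge\sqrt k+x)\le \mathrm e^{-x^2/2}\qquad(x\ge0) \tag{2}$$
for a standard Gaussian vector $X$ of dimension at most $k$.

### 2.1 Constrained and multiple objective programs

Consider the problem of maximizing $z(x)=(f(x),g_1(x),\dots,g_k(x))$ over $x\in S$. We assume only that the outcome set $Z=z(S)$ is nonempty and compact, and that the criteria are scaled so that $Z\subseteq[0,1]^n$. The *dominated region* is
$$D=\{z\in[0,1]^n: z\le z'\text{ for some }z'\in Z\}.$$
Every nonempty compact subset of the cube that is closed downwards arises in this way.

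The *e*-constraint problem with bounds $b\in[0,1]^k$ is
$$v(b)=\max\{f(x): g_j(x)\ge b_j,\ j=1,\dots,k,\ x\in S\}, \tag{3}$$
where $v(b)=0$ if the problem is infeasible. The value function $v:[0,1]^k\to[0,1]$ is nonincreasing, and $D$ agrees with the region below its graph up to a null set.

### 2.2 Box approximations

A box in $[0,1]^n$ is an *inner box* if its interior is contained in $D$, and an *outer box* if its interior is disjoint from $D$. Solving (3) yields the inner box $[0,(v(b),b)]$ and the outer box $[(v(b),b),\mathbf 1]$. A weighted Chebyshev problem likewise yields one box of each kind. We consider three errors.

- $V(D,m)$ is the infimum of the volume of the cube that is left after deleting $m$ inner and $m$ outer boxes.
- $W(D,m)$ is the same infimum over families of boxes with pairwise disjoint interiors.
- $H(D,m)$ is the infimum of the volume of $D$ that is left after deleting $m$ inner boxes.

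Let $V_k(m)$, $W_k(m)$ and $H_k(m)$ be their suprema over all $D$.

The boxes may be chosen with full knowledge of $D$. Lower bounds on $V$ therefore apply to every method that deletes boxes, adaptive or not. Lower bounds on $W$ apply to every procedure that maintains non-overlapping active boxes, deletes sub-boxes from them and partitions what remains, whatever its rules for selecting and splitting.

An inner box of positive volume can be enlarged to $[0,z]$ with $z$ nondominated. Thus $H(D,m)$ is the hypervolume missed by the best $m$ nondominated points. Lower bounds on $H$ apply regardless of how those points are computed.

### 2.3 Worst-case volumes

**Theorem 1** *For $k$ large and all $m\ge1$,*
$$\begin{aligned}
V_k(m)&=\bigl(1+O(k^{-1/5})\bigr)\,\Psi(t),\\
H_k(m)&=\bigl(1+O(k^{-1/5})\bigr)\,\Psi(t/2),\\
W_k(m)&=\bigl(1+O(k^{-1/5})\bigr)\,\Psi(\mathrm et/2).
\end{aligned}$$

The lower bounds are Theorems 2 and 3, and the upper bounds follow from Theorem 4.

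## 3 Lower bounds

### 3.1 A family of worst-case problems

For $c\in\mathbb R$, let $D_c$ be the closure of
$$\Bigl\{z\in(0,1)^n:\ \sum_{i=0}^k\Phi^{-1}(z_i)\le c\sqrt n\Bigr\}.$$
This set is compact and closed downwards. Throughout this section we use the coordinates $y_i=\Phi^{-1}(z_i)$. Boxes remain boxes, possibly unbounded ones, and volume becomes $\gamma_n$. The set $D_c$ becomes the half-space on which the *depth*
$$\ell(y)=c-\frac1{\sqrt n}\sum_{i=0}^k y_i$$
is nonnegative.

An inner box of positive volume has a finite upper corner $p$ with $\ell(p)\ge0$. Every point $y$ of this box therefore satisfies
$$p-y\ge0,\qquad \sum_{i=0}^k(p_i-y_i)\le \sqrt n\,\ell(y). \tag{4}$$
Conditioned on $\ell(y)=u$, the measure $\gamma_n$ is a standard $k$-dimensional Gaussian measure on the hyperplane $\{\ell=u\}$. For $c=0$, the map $y\mapsto-y$ interchanges inner and outer boxes.

### 3.2 Arbitrary boxes

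Let $\chi_k$ be the length of a standard Gaussian vector in $\mathbb R^k$, and put $\eta=\chi_k\,n^{-n/(2k)}$.

**Lemma 1** *Let $k,m\ge1$, and let $A$ be a union of $m$ inner boxes of $D_c$. Then*
$$\operatorname{vol}(D_c\setminus A)\ge \mathbb E\,[\Phi(c)-\Phi(c-\eta t)].$$

*Proof* We may discard boxes of volume zero. Fix $u>0$. The simplex $\{x\in\mathbb R^n:x\ge0,\ \sum x_i=a\}$ has $k$-dimensional volume $\sqrt n\,a^k/k!$. By (4), the set $A\cap\{\ell=u\}$ thus has $k$-dimensional volume at most $m\,n^{n/2}u^k/k!$.

Let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$. Stirling's bounds give
$$k!\,\omega_k\ge\sqrt2\,\mathrm e^{-1/(6k)}(2\pi k/\mathrm e)^{k/2}\ge m\,t^k.$$
Hence the volume of this section is at most that of a ball of radius $n^{n/(2k)}u/t$.

Among sets of given volume, the centered ball has the largest Gaussian measure. The conditional probability of $y\notin A$, given $\ell(y)=u$, is therefore at least $\Pr(\eta t>u)$. Integrating against the density $\varphi(c-u)$ of the depth over $u>0$ proves the claim. □

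**Theorem 2** *For all $k,m\ge1$,*
$$V(D_0,m)\ge\bigl(1-O(k^{-1/2})\bigr)\Psi(t),\qquad H(D_{t/2},m)\ge\bigl(1-O(k^{-1/2})\bigr)\Psi(t/2).$$

*Proof* We have $n^{n/(2k)}=\sqrt k\,(1+O(k^{-1}\ln n))$ and
$$\mathbb E|\chi_k/\sqrt k-1|\le\mathbb E|\chi_k^2/k-1|\le\sqrt{2/k}.$$
Consequently $\mathbb E(1-\eta)_+=O(k^{-1/2})$.

Apply Lemma 1 with $c=0$ to the inner boxes and to the reflected outer boxes. This gives
$$V(D_0,m)\ge\mathbb E\,\Psi(\eta t)\ge\Psi(t)\,\mathbb E\min\{\eta,1\},$$
which is the first assertion.

For $c=t/2$, the nonnegative quantity $\Phi(c)-\Phi(c-\eta t)$ equals
$$\tfrac12\Psi(t/2)+\tfrac12\Psi\bigl((2\eta-1)t/2\bigr).$$
If $\eta\ge1/2$, this is at least $\min\{\eta,1\}\Psi(t/2)$. In all cases it is therefore at least $(1-2(1-\eta)_+)\Psi(t/2)$. Taking expectations completes the proof. □

### 3.3 Non-overlapping boxes

The simplices in the proof of Lemma 1 come from boxes that extend far into $D_0$. Non-overlapping boxes must share the space available there. The next inequality compares the part of a box near its upper corner with its total measure.

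**Lemma 2** *Let $k\ge2$, $I=[p-a,p]\subseteq[-L,L]$ and $\beta>0$. Then*
$$\int_I \mathrm e^{-(\beta+2L)(p-y)}\varphi(y)^{1-\theta}\,dy\le\Bigl(\frac{2\theta\,\mathrm e^{\theta-1}}{\beta}\Bigr)^{\theta}\gamma_1(I)^{1-\theta}.$$

*Proof* We may assume $a>0$. For $0\le x\le a$ we have $\mathrm e^{-Lx}\le\varphi(p-x)/\varphi(p)\le \mathrm e^{Lx}$. Put $\xi(x)=\int_0^x\mathrm e^{-Lr}dr\le x$ and $\alpha=\xi(a)$. Then $\alpha\varphi(p)\le\gamma_1(I)$, and the integral in question is at most $\varphi(p)^{1-\theta}$ times
$$\int_0^a \mathrm e^{-\beta x}\mathrm e^{-Lx}dx\le\int_0^\alpha \mathrm e^{-\beta\xi}d\xi=\frac{1-\mathrm e^{-\beta\alpha}}\beta\le\frac{\alpha}{1+\beta\alpha/2}.$$
The last step is equivalent to $\tanh(\beta\alpha/2)\le\beta\alpha/2$. The weighted arithmetic–geometric mean inequality gives
$$1+\frac{\beta\alpha}2\ge(1-\theta)^{-(1-\theta)}\Bigl(\frac{\beta\alpha}{2\theta}\Bigr)^\theta\ge\Bigl(\frac{\beta\alpha}{2\theta\,\mathrm e^{\theta-1}}\Bigr)^\theta.$$
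Combining these estimates proves the lemma. □

**Theorem 3** *For $k$ large and all $m\ge1$,*
$$W(D_0,m)\ge\bigl(1-O(k^{-1/5})\bigr)\Psi(\mathrm et/2).$$

*Proof* Put $u=(1-3\theta)\min\{\mathrm et/2,L\}$. Since $\mathrm et/2=s\sqrt{\pi\mathrm ek/2}$ and $s\le1$,
$$s\le u\le L,\qquad u\sqrt{2/(\pi \mathrm en)}\le \mathrm e^{-3\theta}s. \tag{5}$$
We show that the inner boxes miss almost all of the set
$$G=\{y:\ 0\le\ell(y)\le u,\ \ \|y\|_\infty\le L,\ \ \|y\|_2^2\ge(1-\theta)n\}.$$

Condition on a depth in $[0,u]$. Each coordinate of $y$ is then Gaussian, with mean in $[-1,0]$ and variance at most one. By (2), the second condition in $G$ fails with probability at most $n\kappa$. The third fails with probability at most $\Pr(\chi_k^2<(1-\theta)n)\le 2k/(\theta n-1)^2$, by Chebyshev's inequality. Hence
$$\gamma_n(G)\ge(1-O(\theta))\,\Psi(u)/2. \tag{6}$$

Now take $m$ inner boxes with disjoint interiors. Intersect them with $[-L,L]^n$, and discard those that then have measure zero or miss $G$. In each remaining box keep the upper corner fixed and shorten every side to length at most $u\sqrt n$. By (4), this does not change the intersection with $G$.

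The upper corners have depth at most $u$, so the resulting boxes $Q_j$ lie in the slab $0\le\ell\le(n+1)u$. As their interiors are disjoint,
$$\sum_j\gamma_n(Q_j)\le(n+1)u. \tag{7}$$

Let $Q$ be one of these boxes, with upper corner $p$, and put $\beta=\theta\sqrt n/u$. On $Q\cap G$, inequality (4) and the lower bound on $\|y\|_2$ yield
$$\varphi_n(y)\le (2\pi \mathrm e^{1-\theta})^{-\theta n/2}\,\mathrm e^{(\beta+2L)u\sqrt n}\prod_{i=0}^k \mathrm e^{-(\beta+2L)(p_i-y_i)}\varphi(y_i)^{1-\theta}.$$
Integrate the right-hand side over $Q$, using Lemma 2 in each coordinate. Together with (5), this gives
$$\begin{aligned}
\gamma_n(Q\cap G)&\le \mathrm e^{2Lu\sqrt n}\Bigl(\mathrm e^{3\theta/2}\,u\sqrt{2/(\pi \mathrm en)}\Bigr)^{\theta n}\gamma_n(Q)^{1-\theta}\\
&\le \mathrm e^{2L^2\sqrt n-\theta^2n}\,s^{\theta n}\,\gamma_n(Q)^{1-\theta}.
\end{aligned}$$
By Hölder's inequality and (7), $\sum_j\gamma_n(Q_j)^{1-\theta}\le m^\theta((n+1)u)^{1-\theta}$. Moreover, $ms^n=s\le u$ and $\theta^2n\ge k^{3/5}$. For $k$ large we obtain
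$$\sum_j\gamma_n(Q_j\cap G)\le(n+1)u\;\mathrm e^{2L^2\sqrt n-k^{3/5}}\le\frac uk\le\frac{2L}k\Psi(u).$$

In view of (6), the inner boxes leave a volume of at least $(1-O(\theta))\Psi(u)/2$ of $D_0$ uncovered. By symmetry, the same holds for the outer boxes and the complement of $D_0$. Finally, concavity and (1) give $\Psi(u)\ge(1-O(\theta))\Psi(\mathrm et/2)$. □

## 4 Matching approximations based on the *e*-constraint approach

For a nonincreasing function $v:[0,1]^k\to[0,1]$ and a finite set $E\subseteq[0,1]^k$, define
$$\underline v(b)=\max\{v(p):p\in E,\ p\ge b\},\qquad \overline v(b)=\min\{v(p):p\in E,\ p\le b\},$$
with $\max\emptyset=0$ and $\min\emptyset=1$. Then $\underline v\le v\le\overline v$. For a box $Q=[q^-,q^+]$, put $\operatorname{osc}(Q)=v(q^-)-v(q^+)$.

**Theorem 4** *Let $k$ be large and $m\ge1$. The following objects exist, depend only on $k$ and $m$, and satisfy the stated bounds for every nonincreasing $v:[0,1]^k\to[0,1]$.*

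1. *A set $E$ of at most $m$ points with*
$$\int(\overline v-\underline v)\le(1+O(\theta))\Psi(t).$$
2. *A random set $E$ of at most $m$ points with*
$$\mathbb E\int(v-\underline v)\le(1+O(\theta))\Psi(t/2).$$
3. *A partition of $[0,1]^k$ into at most $\lceil m/2\rceil$ non-overlapping boxes $Q$ with*
$$\sum_Q\operatorname{vol}(Q)\operatorname{osc}(Q)\le(1+O(\theta))\Psi(\mathrm et/2).$$

This implies the upper bounds of Theorem 1. Indeed, let $v$ be the value function (3). Up to null sets, the regions below $\underline v$ and above $\overline v$ are unions of $|E|$ inner and $|E|$ outer boxes, respectively. So part 1 bounds $V$, and part 2 bounds $H$. In part 3 we solve (3) at the two extreme corners of each $Q$ and delete the non-overlapping boxes $[0,v(q^+)]\times Q$ and $[v(q^-),1]\times Q$. This bounds $W$.

The proof occupies Sects. 4.1–4.3. If $t>L$, then by (1) the empty set and the trivial partition suffice. **We therefore assume $t\le L$ in these sections.** We pass to the coordinates $y_j=\Phi^{-1}(b_j)$ and keep the letter $v$. Volume becomes $\gamma_k$, and the coordinates $\pm\infty$ represent the boundary of the cube. Put
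$$\sigma=\frac{(1+\theta)t}{\sqrt k}\le\frac{2L}{\sqrt k},\qquad h=\mathrm e\sigma=(1+\theta)\sqrt{2\pi \mathrm e}\;s.$$

### 4.1 Two lattices

We use the following result of Ordentlich et al. (2022, Theorem 1.1). *There is an absolute constant $C$ such that every convex body $P\subseteq\mathbb R^k$ admits a lattice $\Lambda_0$ with $\Lambda_0+P=\mathbb R^k$ and $\operatorname{vol}(P)\le Ck^2\det\Lambda_0$.*

We make two choices of a lattice $\Lambda_0$, a fundamental domain $T_0\subseteq[0,L]^k$, and a probability measure $\nu$ on $[0,L]$ with mean $\mu$.

*The simplex choice.* Let $P=\{x\in[0,L]^k:\sum x_j\le k\}$. Then
$$\operatorname{vol}(P)\ge\frac{k^k}{k!}\bigl(1-k(1-L/k)^k\bigr)\ge\frac{\mathrm e^k}{2\mathrm e\sqrt k}.$$
For $k$ large, the quoted theorem gives a lattice with $\Lambda_0+P=\mathbb R^k$ and $\det\Lambda_0\ge \mathrm e^k/k^3$. Let $T_0$ consist of the lexicographically smallest point in $P$ of each coset of $\Lambda_0$. This is a Borel set. Let $\nu$ have density proportional to $\mathrm e^{-x}$ on $[0,L]$. Then $\mu\le1$, and $\nu^{\otimes k}$ has density at least $\mathrm e^{-k}$ on $P$.

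*The cubic choice.* Let $\Lambda_0=\mathrm e\,\mathbb Z^k$ and $T_0=[0,\mathrm e)^k$, and let $\nu$ be uniform on $[0,\mathrm e]$. Then $\mu=\mathrm e/2$.

In both cases $\operatorname{vol}(T_0)\ge \mathrm e^k/k^3$, and the law of a uniform random point $U\in T_0$ is at most $k^3\nu^{\otimes k}$. Put $\Lambda=\sigma\Lambda_0$ and $T=\sigma T_0$. All points of $T$ have Euclidean norm at most $2Lt\le 2L^2$.

Let $B$ be the centered ball of radius $\sqrt k+2L^3$. Since $\omega_k\le(2\pi \mathrm e/k)^{k/2}$, for $k$ large we have
$$\frac{\operatorname{vol}(B)}{\operatorname{vol}(T)}\le k^3m\left(\frac{1+2L^3/\sqrt k}{1+\theta}\right)^k\le\frac m4. \tag{8}$$

Let $X$ be a standard Gaussian vector in $\mathbb R^k$, independent of $U$. Write $d_{\rm TV}$ for the total variation distance between the laws of two random vectors, that is, half the $L_1$-distance of their densities. Adding $\sigma U$ to $X$ has almost the same effect as adding a constant vector.

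**Lemma 3** *For $k$ large and either choice,*
$$d_{\rm TV}(X+\sigma U,\ X+\sigma\mu\mathbf 1)=O(tL^{3/2}k^{-1/4}).$$

*Proof* Let $Y=U-\mu\mathbf 1$, and let $Y'$ be an independent copy. The density of $X+\sigma Y$ relative to $\gamma_k$ is
$$r(y)=\mathbb E\exp\bigl(\sigma\langle y,Y\rangle-\sigma^2\|Y\|_2^2/2\bigr),$$
and $\int r^2d\gamma_k=\mathbb E\exp(\sigma^2\langle Y,Y'\rangle)$. By the Cauchy–Schwarz inequality,
$$4\,d_{\rm TV}(X+\sigma Y,X)^2\le\mathbb E\exp(\sigma^2\langle Y,Y'\rangle)-1. \tag{9}$$

Put $\lambda=1/(L^2\sqrt k)$. If $U$ had law $\nu^{\otimes k}$, then $\langle Y,Y'\rangle$ would be a sum of $k$ independent centered variables with values in $[-L^2,L^2]$. Hoeffding's lemma would give $\mathbb E\exp(\lambda\langle Y,Y'\rangle)\le \mathrm e^{1/2}$. For the actual law, this expectation is therefore at most $k^6\mathrm e^{1/2}\le \mathrm e^{4L}$.

For $k$ large, $4L\sigma^2/\lambda\le16L^5/\sqrt k\le1$. In particular $\sigma^2\le\lambda$, and Jensen's inequality yields
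$$\mathbb E\exp(\sigma^2\langle Y,Y'\rangle)\le \mathrm e^{4L\sigma^2/\lambda}\le1+8\sigma^2L^3\sqrt k.$$
Insert this into (9) and use $\sigma\le2t/\sqrt k$. □

For a fixed vector $x$ we have $d_{\rm TV}(X,X+x)=\Psi(\|x\|_2/2)$. By (1), the error in Lemma 3 is $O(L^{5/2}k^{-1/4})\Psi(t/2)=O(\theta)\Psi(t/2)$. Since $\sigma\sqrt k=(1+\theta)t$, symmetry and the triangle inequality give
$$d_{\rm TV}(X-\sigma U,X+\sigma U)\le(1+\theta)\Psi(\mu t)+O(\theta)\Psi(t/2), \tag{10}$$
$$d_{\rm TV}(X,X+\sigma U)\le(1+\theta)\Psi(\mu t/2)+O(\theta)\Psi(t/2). \tag{11}$$

### 4.2 A coarse grid

The lattice will be used only near the set
$$K=\{y\in\mathbb R^k:\ \|y\|_\infty\le L,\ \ \|y\|_2\le\sqrt k+L^3\}.$$
By (2), $\gamma_k(\mathbb R^k\setminus K)\le n\kappa$. This does not suffice to neglect the complement of $K$, because $t$ may be arbitrarily small. We treat the complement with a coarse grid.

Put $\Delta=Lh$. Then $\Delta\le6Lt/\sqrt k$, so $\Delta\sqrt k\le6L^2$, and $\Delta\le1$ for $k$ large. Given $a\in\mathbb R^k$, divide the $j$th axis at the points of $a_j+\Delta\mathbb Z$ in $[-L-3,L+3]$. Divide each of the two remaining half-lines into $\lceil1/\Delta\rceil$ intervals of equal Gaussian measure. The products of these closed intervals are the *coarse cells*.

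Each axis carries at most $(2L+10)/\Delta\le3/h\le3/(4s)$ intervals. Hence there are at most $(3/4)^km\le m/4$ coarse cells.

Every interval has Gaussian measure at most $\Delta$. An interval that is not contained in $[-L,L]$ lies in $\{|y|\ge L-1\}$ and has measure at most $\kappa\Delta$.

**Lemma 4** *For $k$ large, every $a$ and every nonincreasing $v$ with values in $[0,1]$, the coarse cells satisfy*
$$\sum_{Q\not\subseteq K}\gamma_k(Q)\operatorname{osc}(Q)\le t/k.$$

*Proof* Move from the lower to the upper corner of $Q$ one coordinate at a time, in a fixed order. This writes $\operatorname{osc}(Q)=\sum_{j=1}^k\delta_j(Q)$ with $\delta_j(Q)\ge0$. Fix $j$ and write $Q=I\times Q'$, where $I$ is the $j$th interval. For fixed $Q'$, the sum of $\delta_j(I\times Q')$ over all $I$ telescopes and is at most one.

Call $Q'$ *good* if all its points satisfy $\|y\|_\infty\le L$ and $\|y\|_2\le\sqrt k+L^3-L$. If $Q'$ is good and $Q\not\subseteq K$, then $I\not\subseteq[-L,L]$. Such cells therefore contribute at most $\kappa\Delta$ to $\sum_{Q\not\subseteq K}\gamma_k(Q)\delta_j(Q)$.

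Suppose that $Q'$ is not good. If one of its intervals is not contained in $[-L,L]$, then $\|y\|_\infty\ge L-1$ throughout $Q'$. Otherwise $Q'$ has diameter at most $6L^2$, and throughout $Q'$ we have
$$\|y\|_2\ge\sqrt k+L^3-L-6L^2\ge\sqrt k+L.$$
By (2), these sets $Q'$ have total measure at most $k\kappa$. They contribute at most $k\kappa\Delta$.

Summing over $j$ gives $k(k+1)\kappa\Delta$, which is at most $t/k$ for $k$ large. □

### 4.3 Proof of Theorem 4

Let $w(y)=\max\{0,1-\operatorname{dist}(y,K)\}$. For $a,y\in\mathbb R^k$, let $p_a^+(y)$ and $p_a^-(y)$ be the unique points of $a+\Lambda$ in $y+T$ and in $y-T$, respectively. Then $p_a^-(y)\le y\le p_a^+(y)$.

We first show, for either choice of lattice, that there is a shift $a$, independent of $v$, such that
$$\int\bigl(v(p_a^-(y))-v(p_a^+(y))\bigr)w(y)\,d\gamma_k(y)\le d_{\rm TV}(X-\sigma U,X+\sigma U)+t/k. \tag{12}$$
Put $\rho=w\varphi_k$ and $\rho^\pm(y)=\mathbb E\,\rho(y\pm\sigma U)$. For $p\in a+\Lambda$, the map $p_a^-$ takes the value $p$ exactly on $p+T$, and $p_a^+$ takes it exactly on $p-T$. The left-hand side of (12) therefore equals
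$$\operatorname{vol}(T)\sum_{p\in a+\Lambda}v(p)\bigl(\rho^+(p)-\rho^-(p)\bigr)\le\operatorname{vol}(T)\sum_{p\in a+\Lambda}\bigl(\rho^+(p)-\rho^-(p)\bigr)_+.$$
The last expression does not involve $v$. Its mean over $a\in T$ is $\int(\rho^+-\rho^-)_+=\frac12\|\rho^+-\rho^-\|_1$. Choose $a$ for which it is at most this mean.

The Lipschitz function $\rho_1=\varphi_k-\rho$ vanishes on $K$, and $\|\nabla\rho_1(y)\|_2\le(1+\|y\|_2)\varphi_k(y)$ almost everywhere. By the Cauchy–Schwarz inequality,
$$\tfrac12\,\mathbb E\|\rho_1(\cdot+\sigma U)-\rho_1(\cdot-\sigma U)\|_1\le2Lt\int\|\nabla\rho_1\|_2\le2Lt\,(1+\sqrt k)\sqrt{n\kappa}\le t/k$$
for $k$ large. The functions $\mathbb E\,\varphi_k(\cdot\pm\sigma U)$ are the densities of $X\mp\sigma U$. Hence (12) follows from the triangle inequality.

*Part 1.* Take the simplex choice and a shift $a$ satisfying (12). Let $E$ consist of the two extreme corners of every coarse cell, together with all points $p_a^\pm(y)$ for which $w(y)>0$.

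For each of the latter points $p$, the tile $p+T$ lies within distance $1+4L^2$ of $K$, and hence in $B$. These tiles are disjoint, so (8) gives $|E|\le m/2+m/4\le m$.

If $Q(y)$ denotes the coarse cell containing $y$, then almost everywhere
$$\overline v(y)-\underline v(y)\le w(y)\bigl(v(p_a^-(y))-v(p_a^+(y))\bigr)+(1-w(y))\operatorname{osc}(Q(y)). \tag{13}$$
The first term is controlled by (12) and (10), with $\mu\le1$. The second vanishes on $K$ and has integral at most $t/k$ by Lemma 4. Since $t/k=O(\theta)\Psi(t/2)$ by (1), part 1 follows.

*Part 2.* Use the same construction with $a$ uniformly distributed on $T$. For each fixed $y$, the vector $p_a^+(y)-y$ is then uniform on $T$. Almost everywhere,
$$v(y)-\underline v(y)\le v(y)-v(p_a^+(y))+(1-w(y))\operatorname{osc}(Q(y)).$$
Lemma 4 holds for every $a$, so
$$\mathbb E\int(v-\underline v)\,d\gamma_k\le\mathbb E\,[v(X)-v(X+\sigma U)]+t/k\le d_{\rm TV}(X,X+\sigma U)+t/k.$$
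Now apply (11).

*Part 3.* Take the cubic choice, so that $\Lambda=h\mathbb Z^k$, and a shift $a$ satisfying (12). Each coarse cell that meets $\{w>0\}$ is a cube of side $Lh$. Subdivide it into $L^k$ cubes of the grid $a+h\mathbb Z^k$, and keep the other coarse cells.

The small cubes lie within distance $1+6L^2$ of $K$, and hence in $B$. By (8), the partition has at most $m/4+m/4$ members.

For almost every $y$ with $w(y)>0$, the member containing $y$ is $[p_a^-(y),p_a^+(y)]$. For almost every $y$, the oscillation of the member containing $y$ is at most $\operatorname{osc}(Q(y))$. This oscillation is thus bounded by the right-hand side of (13). Integrating as in part 1, now with $\mu=\mathrm e/2$, proves part 3. □

### 4.4 Comparison

Theorem 1 can be inverted to give the number of boxes needed for a prescribed volume.

**Corollary 1** *Let $k$ be large and $0<\varepsilon\le1/2$. For each of $V_k$, $H_k$ and $W_k$, the least $m$ for which the error is at most $\varepsilon$ equals*
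$$\left(\bigl(1+O(k^{-1/5})\bigr)\frac{c\sqrt k}{\Psi^{-1}(\varepsilon)}\right)^k,$$
*with the constant $c$ given in Table 1.*

*Proof* The errors are nonincreasing in $m$. We have $\Psi^{-1}(\varepsilon)<0.7$, and $x\Psi'(x)/\Psi(x)\ge \mathrm e^{-1/2}$ for $0<x\le1$. A relative change of order $\theta$ in $t$ therefore compensates for the relative error in Theorem 1. Rounding $m$ to an integer changes $m^{1/k}$ by a factor $1+O(1/k)$. □

**Table 1** Worst-case errors for large $k$, to leading order

| Approximation | Error | Error as $t\to0$ | $c$ |
|---|---|---|---|
| Inner boxes only ($H_k$) | $\Psi(t/2)$ | $\sqrt{k/\mathrm e}\;m^{-1/k}$ | $\sqrt{\pi/(2\mathrm e)}\approx0.760$ |
| Inner and outer boxes ($V_k$) | $\Psi(t)$ | $2\sqrt{k/\mathrm e}\;m^{-1/k}$ | $\sqrt{2\pi/\mathrm e}\approx1.520$ |
| Non-overlapping boxes ($W_k$) | $\Psi(\mathrm et/2)$ | $\sqrt{\mathrm ek}\;m^{-1/k}$ | $\sqrt{\pi \mathrm e/2}\approx2.066$ |

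In particular, halving the volume takes $k^{k/2}\mathrm e^{O(k)}$ boxes in the worst case. For the same guarantee $\varepsilon\le1/2$, a procedure with non-overlapping boxes needs at least $(\mathrm e/2-o(1))^k$ times as many subproblems as the method of Theorem 4(1). This remains true if it deletes polynomially many boxes (in $k$) per subproblem, because such a factor changes $m^{1/k}$ only by a factor $1+o(1)$.

### 4.5 Application to monotone functions

Consider deterministic algorithms that evaluate an unknown nonincreasing function $v:[0,1]^k\to[0,1]$ at $m$ adaptively chosen points.

**Corollary 2** *For $k$ large and all $m\ge1$, the least worst-case error of such an algorithm, for integration as well as for $L_1$-approximation, is*
$$\bigl(\tfrac12+O(k^{-1/5})\bigr)\,\Psi\!\left(\sqrt{2\pi k/\mathrm e}\;m^{-1/k}\right).$$
*An error of this size is attained without adaptivity.*

*Proof* For the upper bounds, use the points of Theorem 4(1) and return $(\overline v+\underline v)/2$ or its integral.

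For the lower bounds, run the algorithm on the value function $v$ of $D_0$, and let $E$ be the set of points it evaluates. The functions $\underline v$ and $\overline v$ are nonincreasing and agree with $v$ on $E$. The algorithm therefore gives the same output for both. For one of them its error is at least $\frac12\int(\overline v-\underline v)\ge\frac12V(D_0,m)$, and Theorem 2 applies. □

## 5 Conclusions

For many criteria, the worst-case volume of a box approximation is given by an explicit Gaussian formula, uniformly in the number of boxes. The doubly exponential iteration bound obtained from a volume reduction of $2^{-k}$ per box is far above what is necessary. On the other hand, no method that deletes boxes can halve the volume of every problem with only exponentially many of them. Adaptivity does not improve the leading term in the worst case, whereas allowing the boxes to overlap does.

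The sharp constants are asymptotic in $k$, and we have not optimized the threshold on $k$ or the error term. The lattice and the shifts in Theorem 4 are shown to exist but are not constructed explicitly. We also leave open whether the particular rule of cutting a largest box along its diagonal attains the bound for non-overlapping boxes.
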